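# Logarithmic Regret and Violation in General-Sum Games with Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that learn by repeated play often face budget, capacity or safety constraints that they discover only by acting. When every player knows its feasible set, uncoupled optimistic dynamics attain logarithmic regret in general convex games. When the constraints are unknown or depend on the other players, the available regret bounds are polynomial in the horizon $T$. We propose the **L**ifted **O**ptimistic **P**rimal-**D**ual (LOPD) algorithm, which closes this gap. In smooth general-sum convex games with $n$ players, LOPD gives each player $\mathcal O(\sqrt n\log T)$ regret. The same bound holds for the cancellation-free violation of its private constraints, and for the violation of its coupled constraints on every time window. The bounds are dimension-free, use one first-order observation per round, and require neither Slater's condition nor knowledge of a feasible action. As a consequence, we select an optimal equilibrium of a zero-sum game with optimality gap $\mathcal O(1/T)$ and duality gap $\mathcal O(\log T/T)$, without any error bound. The previous rate for a monotone selection criterion was $\mathcal O(1/\sqrt T)$.

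## 1 Introduction

No-regret learning is a standard model of how independent agents reach equilibrium in auctions, routing and resource allocation. Against an adversary, regret of order $\sqrt T$ is unavoidable. Players who all run an optimistic algorithm do far better, because each can predict the others. Regret in self-play is $\mathcal O(\log T)$ in general convex games (Farina et al., 2022), so the empirical play approaches a coarse correlated equilibrium at rate $\mathcal O(\log T/T)$.

This theory assumes that each player knows its feasible set and can optimize over it. Often it cannot. A bidder's spending depends on the other bids, and the interference suffered by a transmitter depends on its neighbours. We call such constraints *coupled*. Even a *private* constraint, which involves only the player's own action, may be observable only at the actions played. Moreover, a strictly feasible action need not exist. Equality constraints have none, and neither does the requirement to be optimal for another problem.

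A learner in this setting must sometimes violate its constraints, so the way violation is counted matters. A player who overspends by one unit per round in the first half of the game, and saves one unit per round afterwards, has total violation zero. We use measures that rule this out. For private constraints we sum the positive parts. For coupled constraints we bound the total on every time window, and also the sum of the squared positive parts.

We study two questions.

**RQ1:** Can uncoupled players achieve logarithmic regret and logarithmic violation in general-sum games with unknown constraints, without Slater's condition?

**RQ2:** When the constraint is to be an equilibrium of a zero-sum game, can the best equilibrium be found as fast as an arbitrary one?

Existing tools do not answer RQ1. Algorithms for adversarial constraints apply to each player separately, but guarantee only $\mathcal O(\sqrt T)$ regret (Guo et al., 2022; Sinha & Vaze, 2024). Their optimistic versions (Lekeufack & Jordan, 2024; Zhu et al., 2025) penalize the positive part of the constraint. The gradient of this penalty jumps whenever play crosses the boundary, so slowly moving opponents need not make it predictable. One can instead run fast dynamics on the Lagrangian game. Without Slater's condition, however, the multipliers have no a priori bound, and then neither does the smoothness of that game.

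| Algorithm | Regret | Private violation | Coupled violation | Access to constraints |
|---|---|---|---|---|
| Farina et al. (2022) | $\mathcal O(\log T)$ | $0$ | N/A | feasible set known |
| Guo et al. (2022) | $\mathcal O(\sqrt T)$ | $\mathcal O(1)$ | $\mathcal O(T^{3/4})^\dagger$ | whole function |
| Sinha & Vaze (2024) | $\mathcal O(\sqrt T)$ | $\mathcal O(\sqrt T\log T)$ | $\mathcal O(\sqrt T\log T)^\dagger$ | first order |
| **LOPD** | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ | first order |

*Table 1: Guarantees in self-play, showing only the dependence on $T$. Coupled violation is measured on the worst window. $\dagger$: also holds for the sum of positive parts, for which LOPD obtains $\mathcal O(\sqrt{T\log T})$.*

We answer RQ1 affirmatively, and RQ2 affirmatively up to one logarithmic factor. Our contributions are the following.

- We give what are, to our knowledge, the **first** uncoupled dynamics with logarithmic regret and violation in general-sum games with unknown constraints (Theorem 5.1). The main idea is to set each player's constraint multiplier equal to the reciprocal of its adaptive learning rate. One potential function then controls regret, violation and movement together.
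- We obtain a single-loop method for equilibrium selection in zero-sum games, with optimality gap $\mathcal O(1/T)$ and duality gap $\mathcal O(\log T/T)$ (Theorem 6.1). This reduces the number of iterations for accuracy $\epsilon$ from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$.

## 2 More Related Work

**Fast learning in games.** Our stability argument follows Rakhlin & Sridharan (2013) and Syrgkanis et al. (2015). Daskalakis et al. (2021) proved polylogarithmic regret in finite games, and Farina et al. (2022) introduced the lifting that handles convex games. Choosing the action and the learning rate jointly, with a logarithmic barrier on the latter, is the *cautious optimism* of Soleymani et al. (2025). Our primal step is theirs when there are no constraints. Constant regret was recently achieved in finite games (Liu et al., 2026; Abbadi et al., 2026; Soleymani & Piliouras, 2026). All these results assume fixed and known action sets.

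**Learning under constraints.** Sinha & Vaze (2024) avoid Slater's condition with a multiplier that grows exponentially in the violation. They then bound the violation using the fact that regret is at least $-\mathcal O(T)$. Lekeufack & Jordan (2024) and Zhu et al. (2025) combine this technique with optimistic updates. Lemma 5.8 uses it in a different form, in which the exponential growth comes from the barrier. The squared violation was studied by Yuan & Lamperski (2018), and the window violation by Sinha & Vaze (2024). Maddux & Kamgarpour (2024) obtain sublinear bounds for games with unknown constraints under noisy feedback and kernel assumptions.

**Equilibrium selection.** For monotone variational inequalities at both levels, iterative regularization gives infeasibility $\mathcal O(T^{-b})$ and suboptimality $\mathcal O(T^{-(1-b)})$ for $b\in(0,1)$ (Samadi & Yousefian, 2023; Dvurechensky et al., 2025; see also Khalafi & Boob, 2025). The same trade-off appears for recent accelerated methods (arXiv:2612.45819). The faster rates in these works need sharpness or strong monotonicity. When both levels are convex minimization problems, bisection on the objective value is nearly optimal (Zhang et al., 2024). A general monotone criterion has no objective value to bisect.

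## 3 Preliminaries

**Notation.** Vector norms are Euclidean, $[a]^+=\max\{a,0\}$, and $\Pi_Y$ is the projection onto $Y$.

There are $n$ players. Player $i$ has an action set $X_i$, and $\mathbf x=(x_i,\mathbf x_{-i})$ denotes a profile. Its loss $f_i(\mathbf x)$ is convex in $x_i$, with gradient $\ell_i(\mathbf x)=\nabla_{x_i}f_i(\mathbf x)$. The analysis never uses that $\ell_i$ is a gradient. The player has two types of constraints, either of which may be absent.

- **Private constraints:** $h_{ij}(x_i)\le0$ for $j=1,\dots,J_i$, where each $h_{ij}$ is convex.
- **Coupled constraints:** $g_i(\mathbf x,y)\le0$ for all $y\in Y_i$, where $g_i$ is convex in $x_i$ and concave in $y$.

A finite list $c(\mathbf x)\le 0$ of coupled constraints corresponds to $g_i(\mathbf x,y)=\langle y,c(\mathbf x)\rangle$ and $Y_i=\{y\ge0:\|y\|\le\frac12\}$. In that case $\max_yg_i(\mathbf x,y)=\frac12\|[c(\mathbf x)]^+\|$.

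**Assumption 3.1.** The sets $X_i$ and $Y_i$ are compact and convex, contain the origin, and have diameter at most 1. The maps $\ell_i$, $g_i$, $\nabla_{x_i}g_i$, $\nabla_yg_i$, $h_{ij}$ and $\nabla h_{ij}$ have norm at most 1 and are 1-Lipschitz jointly in their arguments.

Every smooth game on compact convex sets takes this form after translation and rescaling.

**Assumption 3.2.** For every player $i$:

(a) Some $u_i^\circ\in X_i$ satisfies $h_{ij}(u_i^\circ)\le0$ and $g_i(u_i^\circ,\mathbf x_{-i},y)\le0$ for all $j$, $\mathbf x_{-i}$ and $y$.

(b) Some $y_i^\circ\in Y_i$ satisfies $g_i(\mathbf x,y_i^\circ)\ge0$ for all $\mathbf x$.

Neither point is known to the player, and no margin is required. For a finite list, (b) holds with $y_i^\circ=0$.

In round $t$, player $i$ chooses an action $x_i^t\in X_i$ and an internal variable $y_i^t\in Y_i$. It then observes its own maps from Assumption 3.1, evaluated at $(\mathbf x^t,y_i^t)$. It knows $X_i$, $Y_i$ and $n$. It does not observe the actions, losses or constraints of the others.

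Let $U_i(T)$ be the set of actions $u\in X_i$ that satisfy the private constraints and have $\max_y g_i(u,\mathbf x^t_{-i},y)\le0$ for all $t\le T$. This is the usual benchmark for time-varying constraints. Against arbitrary opponents, one cannot compete with actions that are feasible only on average (Mannor et al., 2009). We measure

$$\mathrm{Reg}_i(T)=\max_{u\in U_i(T)}\sum_{t=1}^T\langle\ell_i(\mathbf x^t),x_i^t-u\rangle,\qquad \mathrm{Vio}^{\rm priv}_i(T)=\sum_{t=1}^T\max_j[h_{ij}(x_i^t)]^+,$$

$$\mathrm{Vio}^{\rm win}_i(T)=\max_{1\le s\le s'\le T}\ \max_{y\in Y_i}\sum_{t=s}^{s'}g_i(\mathbf x^t,y),\qquad \mathrm{Vio}^{\rm sq}_i(T)=\sum_{t=1}^T\Big(\max_{y\in Y_i}g_i(\mathbf x^t,y)\Big)^2 .$$

By convexity, $\mathrm{Reg}_i$ bounds the regret for the loss $f_i$.

## 4 Main Algorithm

We describe LOPD for one player and drop the index $i$. Its choices in round $t$ are $x_t$ and $y_t$, and $\mathbf x^t$ still denotes the profile.

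### 4.1 Linear Estimates

Write the feedback of round $t$ as

$$\ell_t=\ell(\mathbf x^t),\qquad g_t=g(\mathbf x^t,y_t),\qquad a_t=\nabla_xg(\mathbf x^t,y_t),\qquad b_t=\nabla_yg(\mathbf x^t,y_t).$$

Add the trivial constraint $h_0\equiv0$, and let $\Delta$ be the simplex on $\{0,\dots,J\}$. The feedback defines the following affine functions of $u\in X$:

$$L_t(u)=\langle\ell_t,x_t-u\rangle,\qquad G_t(u)=g_t+\langle a_t,u-x_t\rangle,\qquad H_{t,j}(u)=h_j(x_t)+\langle\nabla h_j(x_t),u-x_t\rangle .$$

For $v\in\Delta$, let $C_t^v=G_t+\sum_jv_jH_{t,j}$. Convexity gives

$$C_t^v(u)\le0\qquad\text{for all }u\in U(T),\ t\le T,\ v\in\Delta. \tag{1}$$

### 4.2 Surrogate Regret and Lifted Potential

The player chooses a pair $p=(\lambda,u)\in(0,1]\times X$, consisting of a learning rate and an action. For an affine function $A$ on $X$, define

$$\langle A,p\rangle=\lambda A(u),\qquad \Phi(p)=\tfrac12\|u\|^2+8\ln(1/\lambda),\qquad W(A)=\max_p\big\{\langle A,p\rangle-\Phi(p)\big\}.$$

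In the lifted coordinates $(\lambda,\lambda u)$, the domain is convex and $\langle A,p\rangle$ is linear. The maximizer is unique (Lemma 5.4), and we denote it by $p(A)$.

Given a step size $\eta$, the player maintains the *surrogate regret*

$$R_t=\sum_{s\le t}r_s,\qquad r_t=\eta L_t-\frac{\eta}{\lambda_t}\,C_t^{v_t}, \tag{2}$$

where the weights $v_t\in\Delta$ are chosen below. By (1), $R_t(u)/\eta$ bounds the regret against each feasible $u$.

The multiplier $1/\lambda_t$ has two useful properties. First, the constraints enter $\lambda_tr_t$ with the fixed weight $\eta$, so a large multiplier does not destabilize the play. Second, it grows exponentially as the potential falls. Indeed, if $p(A)=(\lambda,u)$ has $\lambda<1$, stationarity gives $\lambda A(u)=-8$, and hence $1/\lambda=\Theta(e^{-W(A)/8})$. We will show that violation lowers the potential.

### 4.3 Optimistic Primal-Dual Update

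The player predicts $r_t$ from the previous round's estimates:

$$M_t^v=\eta L_{t-1}-\frac{\eta}{\lambda_{t-1}}\,C_{t-1}^v .$$

It then takes a saddle point $(p_t,v_t)$ of $\max_p\min_{v\in\Delta}\{\langle R_{t-1}+M_t^v,p\rangle-\Phi(p)\}$. Writing $M_t=M_t^{v_t}$, this means

$$p_t=(\lambda_t,x_t)=p(R_{t-1}+M_t),\qquad \sum_jv_{t,j}H_{t-1,j}(x_t)=\max_{0\le j\le J}H_{t-1,j}(x_t)=:\kappa_t . \tag{3}$$

Note that $\kappa_t\ge0$. This is a concave-convex problem that needs no further feedback, and Appendix A shows that it has a solution. The private constraints are thus treated as in the gradient mapping for max-type functions (Nesterov, 2004). The variable $y_t$ follows optimistic gradient ascent.

> **Algorithm 1: LOPD**
>
> **Input:** $\eta\le1/128$. Set $\lambda_0=1$. Set $x_0,y_0,\hat y_0,b_0$ and the functions $R_0,L_0,G_0,H_{0,j}$ to zero.
>
> **For** $t=1,2,\dots$:
> 1. Compute $(\lambda_t,x_t)$ and $v_t$ by (3). For $t=1$, take $v_1$ to be the point mass on $0$.
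> 2. Set $y_t=\Pi_Y(\hat y_{t-1}+\eta b_{t-1})$.
> 3. Play $x_t$ and observe the feedback.
> 4. Set $R_t=R_{t-1}+r_t$ by (2), and $\hat y_t=\Pi_Y(\hat y_{t-1}+\eta b_t)$.

## 5 Main Result

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, and let every player run LOPD with $\eta=1/(128\sqrt n)$. Put $\Lambda_T=3+11\ln T$. Then for every $T\ge1$ and every player $i$,*

$$\mathrm{Reg}_i(T)\le128\sqrt n\,\Lambda_T,\qquad \mathrm{Vio}_i^{\rm priv}(T)\le128\sqrt n\,\Lambda_T,$$

$$\mathrm{Vio}_i^{\rm win}(T)\le256\sqrt n\,\Lambda_T,\qquad \mathrm{Vio}_i^{\rm sq}(T)\le50\cdot128^2\,n\Lambda_T .$$

*Moreover, $\sum_i\mathrm{Reg}_i(T)\le256\,n^{3/2}$.*

The theorem assumes no monotonicity or potential structure, and the algorithm does not know $T$. Suppose that all constraints are private. Then the uniform distribution on $\mathbf x^1,\dots,\mathbf x^T$ satisfies the coarse correlated equilibrium conditions for the true feasible sets up to $\mathcal O(\sqrt n\log T/T)$, and its expected infeasibility has the same order. For coupled constraints, the bound on $\mathrm{Vio}^{\rm sq}_i$ and the Cauchy–Schwarz inequality give $\sum_t\max_yg_i(\mathbf x^t,y)=\mathcal O(\sqrt{nT\log T})$.

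**Remark 5.2 (Smaller regret).** If $T$ is known, the choice $\eta=1/(128\sqrt{n\Lambda_T})$ gives regret $\mathcal O(\sqrt{n\log T})$. The private and window violations are then $\mathcal O(\sqrt n\log^{3/2}T)$.

**Remark 5.3 (Adversarial opponents).** A player can add a safeguard that never triggers in self-play. Against arbitrary opponents, it guarantees regret $\mathcal O(\sqrt T+\sqrt n\log T)$, with private and window violations $\mathcal O((\sqrt T+\sqrt n)\log T)$. Both remarks are proved in Appendix C.

### 5.1 Sketch of the Theoretical Analysis

We first analyze one player with $\eta\le1/128$ against arbitrary opponents. For affine $A$, let $\|A\|=\max\{\max_X|A|,\|\nabla A\|\}$. For $p=(\lambda,u)$ and $p'=(\lambda',u')$, define the metric

$$d(p',p)^2=\|u'-u\|^2+\ln^2(\lambda'/\lambda).$$

Let $D(p',p)$ be the Bregman divergence of $\Phi$ in the lifted coordinates. The first two lemmas concern the potential and are proved in Appendix A.

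**Lemma 5.4.** *Let $\alpha=\|u'-u\|$ and $\beta=|\lambda'/\lambda-1|$. Then $D(p',p)\ge\frac14\alpha^2+\min\{\beta^2,\beta\}$. If $\lambda'/\lambda\ge e^{-2}$, then also $D(p',p)\ge\frac14d(p',p)^2$. For every affine $A$, the maximizer $p(A)$ exists and is unique, and*

$$\langle A,q\rangle-\Phi(q)\le W(A)-D(q,p(A))\qquad\text{for all }q. \tag{4}$$

**Lemma 5.5.** *Let $A$ and $Q$ be affine, with $p(A)=(\lambda,u)$ and $p(A+Q)=(\lambda',u')$. If $\varepsilon=\|\lambda Q\|\le\frac14$, then*

$$\tfrac12\le\lambda'/\lambda\le\tfrac32,\qquad d\big(p(A+Q),p(A)\big)^2\le20\varepsilon^2,\qquad W(A+Q)\le W(A)+\lambda Q(u)+2\varepsilon^2 .$$

Next we measure how much the feedback changes. Set $\nu_0=0$, $\nu_1=5$ and, for $t\ge2$,

$$\nu_t=\|\ell_t-\ell_{t-1}\|+|g_t-g_{t-1}|+\|a_t-a_{t-1}\|+\|b_t-b_{t-1}\|.$$

With $d_t=d(p_t,p_{t-1})$, define the *variation* of the feedback and the *movement* of the player by

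$$V_T=\sum_{t=1}^T\nu_t^2,\qquad P_T=\sum_{t=1}^T\big(d_t^2+\|y_t-y_{t-1}\|^2\big).$$

We also write $W_t=W(R_t)$, $\hat p_t=p(R_t)$, $e_0=0$, and

$$e_t=\eta(\nu_t+8d_t),\qquad N_t=D(p_t,\hat p_{t-1})+\tfrac12\|y_t-\hat y_{t-1}\|^2\ \ge 0 .$$

The next lemma shows that the size of the multiplier does not affect the normalized prediction error.

**Lemma 5.6.** *For all $t\ge1$, the error $E_t=\lambda_t(r_t-M_t)$ satisfies $\|E_t\|\le\min\{e_t,\frac14\}$. Moreover,*

$$d_t^2+\|y_t-y_{t-1}\|^2\le8N_t+42e_{t-1}^2 .$$

Violation and movement are both paid for by a drop in the potential. To state this, let

$$\Gamma_t(y)=\eta g_t+\eta\langle b_t,\hat y_t-y_t\rangle+\langle\hat y_t-\hat y_{t-1},\,y-\hat y_t\rangle .$$

**Lemma 5.7.** *For all $t\ge1$ and $y\in Y$, we have $\eta\,g(\mathbf x^t,y)\le\Gamma_t(y)$ and*

$$W_t-W_{t-1}+\Gamma_t(y)+\eta\kappa_t+N_t\le\tfrac12\|y-\hat y_{t-1}\|^2-\tfrac12\|y-\hat y_t\|^2+\tfrac52e_t^2. \tag{5}$$

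Lemmas 5.6 and 5.7 are proved in Appendix B. Finally, the existence of a feasible action prevents the potential from dropping far.

**Lemma 5.8.** *For all $T\ge1$, $W_T\ge\eta\,\mathrm{Reg}(T)-\frac12$ and $W_T\ge-1-8\ln T$.*

*Proof.* By (1) and (2), $R_T(u)\ge\eta\sum_{t\le T}L_t(u)$ for $u\in U(T)$. Evaluating the objective that defines $W_T$ at $(1,u)$ gives the first bound. Since $L_t\ge-1$, evaluating it at $(1/T,u^\circ)$ gives $W_T\ge-\eta-\frac12-8\ln T$. ∎

These lemmas yield the following guarantee, which we prove in Section 5.3.

**Theorem 5.9.** *Let a player run LOPD with $\eta\le1/128$ against arbitrary opponents. Put $B_T=2+8\ln T+16\eta^2V_T$. Then*

$$\eta\,\mathrm{Reg}(T)\le1+16\eta^2V_T-P_T/16,\qquad P_T\le16B_T,$$

$$\mathrm{Vio}^{\rm priv}(T)\le B_T/\eta,\qquad\mathrm{Vio}^{\rm win}(T)\le2B_T/\eta,\qquad\mathrm{Vio}^{\rm sq}(T)\le50B_T/\eta^2 .$$

### 5.2 Proof of the Main Theorem

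Let all players use the same $\eta\le1/(128\sqrt n)$. Restore the player index, and put $P=\sum_iP^i_T$ and $B=\max_iB_T^i$. By Assumption 3.1, for $t\ge2$,

$$(\nu^i_t)^2\le16\big(\|\mathbf x^t-\mathbf x^{t-1}\|^2+\|y_i^t-y_i^{t-1}\|^2\big).$$

Hence $V_T^i\le25+16P$. Theorem 5.9 gives $P\le16nB$, so

$$B\le2+8\ln T+400\eta^2+4096\,n\eta^2B\le2.025+8\ln T+B/4 .$$

Rearranging,

$$B\le\Lambda_T\qquad\text{and}\qquad V_T^i\le25+256\,n\Lambda_T. \tag{6}$$

Since $1+16\eta^2V_T^i\le B$, the four individual bounds follow from Theorem 5.9. For the total regret, we keep the negative term:

$$\eta\sum_i\mathrm{Reg}_i(T)\le n+400\,n\eta^2+\big(256\,n\eta^2-\tfrac1{16}\big)P\le2n. \qquad∎$$

### 5.3 Upper Bounds on Regret and Violation

We now prove Theorem 5.9. Since $e_t^2\le2\eta^2\nu_t^2+128\eta^2d_t^2$ and $\eta\le1/128$,

$$8\sum_{t\le T}e_t^2\le16\eta^2V_T+P_T/16. \tag{7}$$

Let $S_T=\sum_{t\le T}(\Gamma_t(y^\circ)+\eta\kappa_t)$. Both terms of each summand are nonnegative, because $\Gamma_t(y^\circ)\ge\eta g(\mathbf x^t,y^\circ)\ge0$. Lemma 5.6 gives $\sum_tN_t\ge P_T/8-\frac{21}4\sum_te_t^2$. Summing (5) with $y=y^\circ$, and using $W_0=0$ and (7), we obtain

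$$W_T+S_T+P_T/16\le\tfrac12+16\eta^2V_T. \tag{8}$$

**Regret Analysis.** Inserting the first bound of Lemma 5.8 into (8) gives the regret bound. Inserting the second gives

$$S_T+P_T/16\le B_T-\tfrac12, \tag{9}$$

and in particular $P_T\le16B_T$.

**Private Violation.** For $t\ge2$, smoothness gives $h_j(x_t)\le H_{t-1,j}(x_t)+\frac12\|x_t-x_{t-1}\|^2\le\kappa_t+\frac12d_t^2$. The first round contributes at most 1. By (9),

$$\eta\,\mathrm{Vio}^{\rm priv}(T)\le\eta+S_T+\eta P_T/2\le B_T .$$

**Window Violation.** Summing (5) over $t=s,\dots,s'$ gives, for every $y$,

$$\eta\sum_{t=s}^{s'}g(\mathbf x^t,y)\le\Big(W_{s-1}-W_{s'}+\tfrac12\Big)+\tfrac52\sum_{t\le T}e_t^2 .$$

By (8) at time $s-1$, or by $W_0=0$, we have $W_{s-1}\le\frac12+16\eta^2V_T$. By Lemma 5.8, $-W_{s'}\le1+8\ln T$. The bracket is therefore at most $B_T$. By (7) and (9), the last term is also at most $B_T$.

**Squared Violation.** Let $\sigma_t=\max_yg(\mathbf x^t,y)\in[0,1]$ and $\delta_t=\|\hat y_t-\hat y_{t-1}\|$. The function $\Gamma_t$ is $\delta_t$-Lipschitz, so $\eta\sigma_t\le\Gamma_t(y^\circ)+\delta_t$. Multiply by $\sigma_t/\eta$, and use $\sigma_t\le1$ and $\sigma_t\delta_t/\eta\le\frac12\sigma_t^2+\frac12\delta_t^2/\eta^2$. This gives

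$$\sigma_t^2\le2\Gamma_t(y^\circ)/\eta+\delta_t^2/\eta^2 .$$

Projections are nonexpansive, so $\|\hat y_t-y_t\|\le\eta\nu_t$, and hence $\delta_t\le\|y_t-y_{t-1}\|+\eta\nu_t+\eta\nu_{t-1}$. It follows that $\sum_t\delta_t^2\le3P_T+6\eta^2V_T\le49B_T$. With (9), we conclude that

$$\sum_t\sigma_t^2\le2B_T/\eta+49B_T/\eta^2\le50B_T/\eta^2. \qquad∎$$

## 6 Equilibrium Selection in Zero-Sum Games

We turn to RQ2. Let $\varphi$ be a convex-concave payoff on a compact convex set $Z=Z_1\times Z_2$, and let $Z^*$ be its set of equilibria. A monotone operator $F$ on $Z$ is the selection criterion, and the goal is to solve the variational inequality of $F$ over $Z^*$. For $F=\nabla f$, this asks for the equilibrium that minimizes $f$. A general $F$ describes a second game played over the equilibria of the first.

Using the function of Nikaidô & Isoda (1955), $\Psi(z,w)=\varphi(z_1,w_2)-\varphi(w_1,z_2)$, define

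$$\mathrm{Opt}(z)=\max_{u\in Z^*}\langle F(u),z-u\rangle,\qquad\mathrm{Gap}(z)=\max_{w\in Z}\Psi(z,w).$$

The first is the optimality gap of Samadi & Yousefian (2023). It can be negative outside $Z^*$, and we bound it from above. The second is the duality gap, which dominates their feasibility gap by convexity and concavity.

We normalize so that $Z$ contains the origin and has diameter at most 1, and $F$ is bounded by 1 and 1-Lipschitz. We also scale $\varphi$ so that $|\varphi|$, $\|\nabla\varphi\|$ and the Lipschitz constant of $\nabla\varphi$ are at most $\frac12$.

**Theorem 6.1.** *Run LOPD with one player, $X=Y=Z$, $\ell=F$, $g=\Psi$, no private constraints, and $\eta=1/128$. For every $T\ge 1$, the average $\bar z$ of its actions $z^1,\dots,z^T$ satisfies*

$$\mathrm{Opt}(\bar z)\le\frac{256}{T},\qquad\mathrm{Gap}(\bar z)\le\frac{256\,(3+11\ln T)}{T}.$$

*If $F=\nabla f$ for a convex $f$, then also $f(\bar z)-\min_{Z^*}f\le256/T$.*

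*Proof.* The function $\Psi$ is convex in $z$ and concave in $w$, and Assumption 3.1 holds by the normalization. Every equilibrium $z^*$ satisfies $\Psi(z^*,w)\le0\le\Psi(z,z^*)$ for all $z$ and $w$. Thus Assumption 3.2 holds with $u^\circ=y^\circ=z^*$, and $U(T)=\{z:\mathrm{Gap}(z)\le0\}=Z^*$.

Apply Theorem 5.1 with $n=1$. For $u\in Z^*$, monotonicity and the bound on total regret give

$$T\langle F(u),\bar z-u\rangle\le\sum_t\langle F(z^t),z^t-u\rangle\le256 .$$

When $F=\nabla f$, the same sum bounds $T(f(\bar z)-f(u))$. Finally, by convexity,

$$T\,\mathrm{Gap}(\bar z)\le\max_w\sum_t\Psi(z^t,w)\le\mathrm{Vio}^{\rm win}(T)\le256\Lambda_T. \qquad∎$$

Since $\mathrm{Gap}\ge0$ everywhere, Slater's condition always fails in this problem. The duality gap bound is optimal up to the logarithm: in high dimension, deterministic first-order methods cannot beat order $1/T$ even without selection (Ouyang & Xu, 2021).

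Each iteration evaluates $F$ once and $(\varphi,\nabla\varphi)$ twice. The regularization methods of Section 2 allow any monotone lower level and do not use payoff values. Theorem 6.1 uses the zero-sum structure, and makes no claim about that larger class.

## 7 Conclusion

We showed that unknown constraints, private or coupled, do not prevent logarithmic regret in general-sum convex games. LOPD attains logarithmic regret and violation without Slater's condition, and it selects among the equilibria of a zero-sum game nearly as fast as the game can be solved. Two questions remain. We do not know whether the logarithmic factors are necessary. For coupled constraints, we also do not know whether the $\mathcal O(\sqrt{T\log T})$ bound on the unsquared sum of positive parts can be improved.

## Appendix A. Lemmas on the Lifted Potential

### A.1 Proof of Lemma 5.4

Let $\rho=\lambda'/\lambda$. Along the lifted segment from $p$ to $p'$, the initial velocity of the action is $\rho(u'-u)$. The directional derivative of $\Phi$ at $p$ is therefore $\rho\langle u,u'-u\rangle-8(\rho-1)$, and

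$$D(p',p)=\tfrac12\alpha^2-(\rho-1)\langle u,u'-u\rangle+8(\rho-1-\ln\rho).$$

Since $\|u\|\le1$ and $\alpha\le1$, the middle term has absolute value at most $\alpha\beta\le\frac14\alpha^2+\min\{\beta^2,\beta\}$. Considering $\rho\le2$ and $\rho\ge2$ separately,

$$\rho-1-\ln\rho=\int_1^\rho\frac{s-1}{s}\,ds\ge\frac{\beta^2}{2\max\{1,\rho\}}\ge\frac14\min\{\beta^2,\beta\}.$$

Together these give

$$D(p',p)\ge\tfrac14\alpha^2+4(\rho-1-\ln\rho)\ge\tfrac14\alpha^2+\min\{\beta^2,\beta\}.$$

If $s=\ln\rho\ge-2$, Taylor's theorem gives $e^s-1-s\ge e^{-2}s^2/2\ge s^2/16$. This proves $D\ge d^2/4$.

Since $D(p',p)>0$ for $p'\ne p$, the function $\Phi$ is strictly convex in the lifted coordinates. It tends to infinity as $\lambda\to0$, so $p(A)$ exists and is unique. Inequality (4) is the first-order optimality condition at $p(A)$, rewritten using the definition of $D$. ∎

**Existence of the step (3).** The objective is concave in the lifted coordinates and affine in $v$. As $\lambda\to0$, it tends to $-\infty$ uniformly in $u$ and $v$. Hence there is $\underline\lambda>0$ such that, for every $v$, each point with $\lambda<\underline\lambda$ is worse than $(1,0)$. The minimax theorem gives a saddle point on the compact convex set where $\lambda\ge\underline\lambda$. It is also a saddle point on the whole domain.

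### A.2 Proof of Lemma 5.5

Let $p=p(A)$ and $p'=p(A+Q)$, with $\alpha$ and $\beta$ as in Lemma 5.4. Then

$$\langle Q,p'\rangle-\langle Q,p\rangle=(\lambda'/\lambda-1)\,\lambda Q(u')+\lambda Q(u')-\lambda Q(u)\le\varepsilon(\alpha+\beta).$$

By the definition of $W$, and by (4) with $q=p'$,

$$0\le W(A+Q)-W(A)-\lambda Q(u)\le\big(\varepsilon\alpha-\tfrac14\alpha^2\big)+\big(\varepsilon\beta-\min\{\beta^2,\beta\}\big). \tag{10}$$

The first bracket is at most $\varepsilon^2\le\frac1{16}$. If $\beta>\frac12$, the second would be less than $-\frac18$, which contradicts (10). So $\beta\le\frac12$, which is the first claim. The second bracket is then at most $\varepsilon^2/4$, which gives the third claim.

Finally, (10) and the Cauchy–Schwarz inequality give

$$\alpha^2+4\beta^2\le4\varepsilon(\alpha+\beta)\le2\sqrt5\,\varepsilon\sqrt{\alpha^2+4\beta^2}.$$

Since $|\ln(\lambda'/\lambda)|\le2\beta$, we get $d(p',p)^2\le\alpha^2+4\beta^2\le20\varepsilon^2$. ∎

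## Appendix B. Proofs of the Key Lemmas for Theorem 5.1

### B.1 Proof of Lemma 5.6

**Stability.** Assumption 3.1 gives $\|L_t\|\le1$ and $\|C_t^v\|\le4$. Hence $\|\lambda_tr_t\|\le5\eta$ and $\|\lambda_{t-1}M_t\|\le5\eta$.

Let $\rho_t=\lambda_t/\lambda_{t-1}$. We show by induction that $\rho_t\in[\frac12,\frac32]$. We have $p_1=p_0=\hat p_0=(1,0)$, so $\rho_1=1$. If the claim holds at $t$, then

$$\|E_t\|\le5\eta(1+\rho_t)\le12.5\,\eta\le\tfrac14 .$$

The functions $R_t+M_{t+1}$ and $R_{t-1}+M_t$ differ by $Q=r_t-M_t+M_{t+1}$, and $\|\lambda_tQ\|\le17.5\,\eta\le\frac14$. Lemma 5.5 gives the claim at $t+1$.

**Prediction error.** For $t=1$, we have $M_1=0$, so $\|E_1\|\le5\eta=e_1$. For $t\ge2$, write

$$E_t/\eta=\lambda_t(L_t-L_{t-1})-\big(C_t^{v_t}-C_{t-1}^{v_t}\big)+(\rho_t-1)\,C_{t-1}^{v_t}.$$

The same weights $v_t$ appear in every term, so the movement of $v_t$ costs nothing. Let $\xi=x_t-x_{t-1}$. Then

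$$(L_t-L_{t-1})(u)=\langle\ell_t-\ell_{t-1},x_t-u\rangle+\langle\ell_{t-1},\xi\rangle,$$

$$(G_t-G_{t-1})(u)=g_t-g_{t-1}+\langle a_t-a_{t-1},u-x_t\rangle-\langle a_{t-1},\xi\rangle .$$

The norms of these two functions sum to at most $\nu_t+2\|\xi\|$. The same expansion gives $\|H_{t,j}-H_{t-1,j}\|\le3\|\xi\|$. Also $|\rho_t-1|\le\frac32|\ln\rho_t|$. Therefore

$$\|E_t\|\le\eta\big(\nu_t+5\|\xi\|+6|\ln\rho_t|\big)\le\eta(\nu_t+8d_t)=e_t .$$

**Movement.** For $t=1$, the left side of the claimed bound is zero. For $t\ge2$, apply Lemma 5.5 with $A=R_{t-2}+M_{t-1}$ and $Q=r_{t-1}-M_{t-1}$. It shows that $d(\hat p_{t-1},p_{t-1})^2\le20e_{t-1}^2$, and that the learning rate $\hat\lambda_{t-1}$ of $\hat p_{t-1}$ is at most $\frac32\lambda_{t-1}$. Thus $\lambda_t/\hat\lambda_{t-1}\ge\frac13\ge e^{-2}$, and Lemma 5.4 gives

$$d_t^2\le2d(p_t,\hat p_{t-1})^2+2d(\hat p_{t-1},p_{t-1})^2\le8D(p_t,\hat p_{t-1})+40e_{t-1}^2 .$$

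Since $\|\hat y_{t-1}-y_{t-1}\|\le\eta\nu_{t-1}\le e_{t-1}$, we also have

$$\|y_t-y_{t-1}\|^2\le2\|y_t-\hat y_{t-1}\|^2+2e_{t-1}^2 .$$

Adding the two bounds completes the proof. ∎

### B.2 Proof of Lemma 5.7

**Primal step.** Apply Lemma 5.5 with $A=R_{t-1}+M_t$ and $Q=r_t-M_t$, which Lemma 5.6 permits. Then apply (4) with $A=R_{t-1}$ and $q=p_t$:

$$\begin{aligned}W_t&\le W(R_{t-1}+M_t)+\lambda_t(r_t-M_t)(x_t)+2e_t^2\\&=\langle R_{t-1},p_t\rangle-\Phi(p_t)+\lambda_tr_t(x_t)+2e_t^2\\&\le W_{t-1}-D(p_t,\hat p_{t-1})+\lambda_tr_t(x_t)+2e_t^2 .\end{aligned}$$

Since $L_t(x_t)=0$, we have $\lambda_tr_t(x_t)=-\eta g_t-\eta\sum_jv_{t,j}h_j(x_t)$. For $t\ge2$, convexity and (3) give

$$\sum_jv_{t,j}h_j(x_t)\ge\sum_jv_{t,j}H_{t-1,j}(x_t)=\kappa_t .$$

For $t=1$, both sides are zero. Hence

$$W_t-W_{t-1}+\eta g_t+\eta\kappa_t+D(p_t,\hat p_{t-1})\le2e_t^2. \tag{11}$$

**Dual step.** The optimality conditions of the two projections give

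$$\eta\langle b_t,y-\hat y_t\rangle\le\langle\hat y_t-\hat y_{t-1},y-\hat y_t\rangle,\qquad\eta\langle b_{t-1},\hat y_t-y_t\rangle\le\langle y_t-\hat y_{t-1},\hat y_t-y_t\rangle .$$

By concavity, $g(\mathbf x^t,y)\le g_t+\langle b_t,y-y_t\rangle$. With the first condition, this proves $\eta g(\mathbf x^t,y)\le\Gamma_t(y)$.

By the second condition, Young's inequality and $\eta\|b_t-b_{t-1}\|\le e_t$,

$$\begin{aligned}\eta\langle b_t,\hat y_t-y_t\rangle&\le\tfrac12e_t^2+\tfrac12\|\hat y_t-y_t\|^2+\langle y_t-\hat y_{t-1},\hat y_t-y_t\rangle\\&=\tfrac12e_t^2+\tfrac12\|\hat y_t-\hat y_{t-1}\|^2-\tfrac12\|y_t-\hat y_{t-1}\|^2 .\end{aligned}$$

We also have the identity

$$\langle\hat y_t-\hat y_{t-1},y-\hat y_t\rangle=\tfrac12\|y-\hat y_{t-1}\|^2-\tfrac12\|y-\hat y_t\|^2-\tfrac12\|\hat y_t-\hat y_{t-1}\|^2 .$$

Summing the last two displays,

$$\Gamma_t(y)-\eta g_t+\tfrac12\|y_t-\hat y_{t-1}\|^2\le\tfrac12\|y-\hat y_{t-1}\|^2-\tfrac12\|y-\hat y_t\|^2+\tfrac12e_t^2 .$$

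Adding (11) gives (5). ∎

## Appendix C. Proofs of the Remarks

### C.1 Proof of Remark 5.2

The bounds (6) hold for every $\eta\le1/(128\sqrt n)$. By Theorem 5.9,

$$\mathrm{Reg}_i(T)\le1/\eta+16\eta\,(25+256\,n\Lambda_T),$$

and the private and window violations are at most $2\Lambda_T/\eta$. Substituting $\eta=1/(128\sqrt{n\Lambda_T})$ gives the claim. ∎

### C.2 Proof of Remark 5.3

The player starts with $\eta=1/(128\sqrt n)$ and monitors $V_t$, which it can compute from its own feedback. It stops after the first round in which $V_t>25+256\,n\Lambda_t$. By (6), this never happens in self-play.

Since $\nu_t\le8$, we have $V_t\le89+256\,n\Lambda_T$ throughout this first phase. By Theorem 5.9, the phase contributes $\mathcal O(\sqrt n\log T)$ to the regret and to both violations.

After stopping, the player runs fresh copies of LOPD on blocks of length $2^k$, for $k=0,1,\dots$, with $\eta_k=2^{-k/2}/128$. The variation within block $k$ is at most $64\cdot2^k$. By Theorem 5.9, every prefix of that block has regret $\mathcal O(2^{k/2})$, and private and window violations $\mathcal O((k+1)2^{k/2})$.

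An action in $U(T)$ is feasible in every phase and block, and every window splits into at most one window in each of them. Summing over $k\le\log_2T$ proves the claim. ∎
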